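# One Rank, Two Moments: A Short Proof of the Double Scaling Law for Model Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data tends to omit rare events, and this limits what can be learned from it. Dohmatob, Feng, Yang, Charton and Kempe (2024) quantified the loss. A memorizing model, trained on $T$ samples from a Zipf law of exponent $\beta$ cut at rank $k$, has test error of order $T^{-(\beta-1)/\beta}+k^{-(\beta-1)}$. We prove this theorem from the mean and variance of the number of times a token is seen. The proof uses no exponential approximation, integral or special function, and treats both regimes at once. It gives explicit constants for all $T$ and $k$, and needs only pairwise independent samples. The laws for a finite initial sample, tail narrowing and data mixing follow in a few lines each. We also obtain a self-contained proof of the bigram version.

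## 1. Introduction

Generative models now produce part of the data on which their successors are trained. A basic question is whether more of this data keeps making models better.

**Scaling Laws.** Hutter (2021) studied a learner that answers correctly exactly on the inputs it has already seen. Suppose the inputs follow the Zipf law

$$
p_i=\frac{i^{-\beta}}{Z},\qquad Z=\sum_{r\ge1}r^{-\beta},\qquad \beta>1. \tag{1}
$$

Then the error after $T$ samples is of order $T^{-c}$, where $c:=1-1/\beta$ throughout.

**Model Collapse.** Training on generated data can degrade a model (Shumailov et al., 2023). Dohmatob et al. (2024) represent the generator by deleting all ranks beyond $k$ from (1). Their main result, Theorem 2.1 of their paper, is the *double scaling law*

$$
E_{test}\asymp T^{-c}+k^{-(\beta-1)}. \tag{2}
$$

Their proof turns the error into an exponential sum, the sum into an integral, and the integral into a difference of incomplete gamma functions. It then examines $T\gtrsim k^\beta$ and $T\lesssim k^\beta$ separately.

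> *How much of this analysis does the double scaling law need?*

**Summary of Main Contributions.**

***(1) A Two-Moment Proof.*** We absorb the sample size and the cutoff into one rank, $m=\min(k,(2T)^{1/\beta})$. By Markov's inequality, a token beyond $m$ is missed at least half the time. By Chebyshev's inequality, any other token contributes at most $1/T$ to the error. Hence

$$
\frac12\sum_{i>m}p_i\ \le\ E_{test}\ \le\ \sum_{i>m}p_i+\frac mT .
$$

Both sides have order $m^{1-\beta}$, which is (2). Hutter's law is not an input to the argument. It comes out as the case $k=\infty$ (Theorem 2.1).

***(2) Other Generators.*** Changing $m$ gives the laws for a finite initial sample, for tail narrowing and for mixed data (Corollaries 2.2 and 2.3, Theorem 3.1).

***(3) Bigrams.*** The total variation error of an empirical distribution is at least the mass of the unseen outcomes. So for $1<\beta<2$, the lower bound in the bigram model follows directly from the deterministic one (Theorem 4.1).

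**Related Work.** When training and test distributions agree, $E_{test}$ is the expected *missing mass*. Separating frequent from rare symbols is a classical way to bound it. The closest precedents for our two estimates are the lower bound of Ohannessian and Dahleh (2010) and the upper bounds of Berend and Kontorovich (2012a) and Decrouez, Grabchak and Paris (2016). We claim no novelty for that separation or for the moment inequalities. Our contribution is to arrange them so that truncation, renormalization and both regimes are handled in one step. Appendix A compares the proofs.

**Notation.** We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Unless stated otherwise, $C$ depends only on $\beta$.

## 2. The Infinite Memory Model

Each token $i\ge1$ has a fixed label. The *Hutter LLM* returns this label if $i$ occurs among its $T$ training tokens, and abstains otherwise. Abstention counts as an error, and the test token is drawn independently from $p$. Thus

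$$
E_{test}=\sum_{i\ge1}p_iu_i,\qquad u_i:=\mathbb P(i\text{ is absent from the training sample}). \tag{3}
$$

### 2.1 The Double Scaling Law

For $k\in\{1,2,\dots\}\cup\{\infty\}$, tail cutting replaces $p$ by

$$
q_i=\frac{i^{-\beta}}{Z_k}\,1[i\le k],\qquad Z_k=\sum_{r\le k}r^{-\beta}. \tag{4}
$$

The results of this section and the next are proved in Appendix B.

**Theorem 2.1 (Double Scaling Law).** *Let $\beta>1$ and $T,k\ge1$. Suppose the $T$ training tokens have law $q$ and are independent, or merely pairwise independent. With $m=\min(k,(2T)^{1/\beta})$,*

$$
2^{-\beta}(1-p_1)\,m^{1-\beta}\ \le\ E_{test}\ \le\ 3\,m^{1-\beta}. \tag{5}
$$

*In particular,*

$$
E_{test}\asymp T^{-(\beta-1)/\beta}+k^{-(\beta-1)}\asymp\min(T,k^\beta)^{-(\beta-1)/\beta}.
$$

Up to constants, the learner performs as if it knew the first $m$ tokens and no others. Scaling stops when $m$ reaches $k$.

### 2.2 Other Generators

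A generator also loses the tail when it has itself seen only finitely many samples. Dohmatob et al. approximate this effect by a cutoff at rank $T_0^{1/\beta}$. The moment argument applies directly to the random generator.

**Corollary 2.2 (Finite Initial Sample).** *Let $\widehat p$ be the empirical distribution of $T_0$ iid draws from $p$. Given $\widehat p$, train on $T$ iid draws from $\widehat p$. Then, averaging over both samples, $E_{test}\asymp T^{-c}+T_0^{-c}$.*

**Corollary 2.3 (Tail Narrowing).** *If the training tokens are iid from a Zipf law with any exponent $\beta'>1$, then $E_{test}\asymp T^{-(\beta-1)/\beta'}$, with constants depending on $\beta$ and $\beta'$.*

## 3. Mixing Clean and Synthetic Data

Clean data ends the plateau. The following is Theorem 3.2 of Dohmatob et al., with constants that are uniform in the clean proportion $\pi$.

**Theorem 3.1 (Grokking).** *Let $0<\pi\le1$. Train on $T$ iid draws from $\pi p+(1-\pi)q$, or on independent draws of which exactly $\pi T$ come from $p$ and the rest from $q$. Then*

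$$
E_{test}\asymp\min\left(T^{-c}+k^{-(\beta-1)},\ (\pi T)^{-c}\right).
$$

*In particular:*

*(A) **Early Stage.** If $T\le k^\beta/\pi$, then $E_{test}\asymp T^{-c}+k^{-(\beta-1)}$.*

*(B) **Later Stage.** If $T\ge k^\beta/\pi$, then $E_{test}\asymp(\pi T)^{-c}$.*

## 4. The Bigram Model

### 4.1 The Hutter++ Learner

Now let labels be random. Contexts $i$ have a distribution $\mu$, and each context ranks the outputs by a permutation $\sigma_i$ of the positive integers. The true and synthetic conditional laws are

$$
p(j\mid i)=p_{\sigma_i(j)},\qquad q(j\mid i)=q_{\sigma_i(j)},
$$

with $p$ and $q$ as in (1) and (4). So the generator keeps the $k$ most likely outputs of each context.

From $T$ iid pairs with law $\mu_i\,q(j\mid i)$, the learner forms the empirical conditional distributions $\widehat q(\cdot\mid i)$. On an unseen context it may return any distribution, or the zero vector. Its error is

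$$
E_{test}=\sum_i\mu_i\,\mathbb E\,\big\|\widehat q(\cdot\mid i)-p(\cdot\mid i)\big\|_1 .
$$

### 4.2 The Double Scaling Law for Hutter++

**Theorem 4.1.** *Let $\beta\in(1,\infty)\setminus\{2\}$ and $\gamma=\min(c,1/2)$. If $\sum_i\mu_i^{1-\gamma}<\infty$, then for all $T\ge1$ and $1\le k\le\infty$,*

$$
E_{test}\asymp T^{-\gamma}+k^{-(\beta-1)},
$$

*with constants depending on $\beta$ and $\mu$.*

Theorem 4.2 of Dohmatob et al. has $k^{-\beta\gamma}$ as its second term. For $\beta<2$ the two rates coincide. For $\beta>2$ we have $\beta\gamma=\beta/2<\beta-1$. There Theorem 4.1 sharpens their upper bound, and shows that the corresponding lower bound cannot hold (take $T\ge k^{2\beta}$). Appendix C contains the proof and a remark on the conventions of the model.

## 5. Conclusion

The double scaling law rests on two facts. A token with expected count below $1/2$ is usually missed, and a token that the generator does not underweight costs at most $1/T$. Neither fact requires the exact probability of missing a token, which is why the argument extends to pairwise independent, resampled and mixed data. We have not addressed the further results of Dohmatob et al. on repeated generations, purchased tails or limited capacity.

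## References

- Berend, D. and Kontorovich, A. (2012a). The missing mass problem. arXiv:1111.2328.
- Berend, D. and Kontorovich, A. (2012b). On the convergence of the empirical distribution. arXiv:1205.6711.
- Berger, B. (1997). The fourth moment method. *SIAM Journal on Computing* 26.
- Chao, M. T. and Strawderman, W. E. (1972). Negative moments of positive random variables. *Journal of the American Statistical Association* 67.
- Decrouez, G., Grabchak, M. and Paris, Q. (2016). Finite sample properties of the mean occupancy counts and probabilities. arXiv:1601.06537.
- Dohmatob, E., Feng, Y., Yang, P., Charton, F. and Kempe, J. (2024). A tale of tails: Model collapse as a change of scaling laws. *ICML*. arXiv:2402.07043.
- Hutter, M. (2021). Learning curve theory. arXiv:2102.04074.
- Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. *Journal of Mathematics and Mechanics* 17.
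- Ohannessian, M. I. and Dahleh, M. A. (2010). Distribution-dependent performance of the Good–Turing estimator for the missing mass. *MTNS*.
- Shumailov, I. et al. (2023). The curse of recursion: Training on generated data makes models forget. arXiv:2305.17493.
- Zou, J., Gong, Z., Su, Y., Tang, H. and Liu, Y. (2026). Effective frontiers: A unification of neural scaling laws. arXiv:2602.02593.

## Appendix A. Prior Work

**The Truncated Law.** The table lists the steps of the proof in Appendix C.1 of Dohmatob et al. and what replaces them here.

| Original step | Present proof |
|---|---|
| Replace $q_i$ by $p_i$ | $p_i\le q_i\le i^{-\beta}$ for $i\le k$ |
| Replace $(1-p_i)^T$ by $e^{-Tp_i}$ | Markov and Chebyshev |
| Compare a non-monotone sum with an integral | Not needed |
| Change variables and estimate incomplete gamma functions | Not needed |
| Treat the two regimes separately | One rank $m$ |
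| Quote the order of the Zipf tail | Proved by grouping terms |

**The Untruncated Law.** One could instead deduce (2) from the case $k=\infty$, but that case contains the analytic work. Its sharp asymptotics go back to Karlin (1967), through regular variation. Hutter (2021) uses an exponential approximation and an integral. These methods identify the leading constant, which ours does not and which (2) does not require.

Zou et al. (2026) describe learning by an "effective frontier" in rank, which is the role played by $m$ here. Their proof of the data scaling law first establishes an exponential proxy and an asymptotic equivalence of sums.

**Finite-Sample Bounds.** Let $F(\varepsilon)$ be the total mass of the symbols of probability at most $\varepsilon$. Ohannessian and Dahleh (2010) place the expected missing mass between $(1-\varepsilon)^TF(\varepsilon)$ and $(1-\varepsilon)^T+F(\varepsilon)$. Our lower bound uses the same idea. Their upper bound loses a logarithmic factor for Zipf laws.

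Berend and Kontorovich (2012a) bound the expected missing mass on $s$ symbols by $s/(eT)$, which is the precedent for our $1/T$ per token. Decrouez et al. (2016, Theorems 2.1 and 3.1) combine such a term with a tail term. Their two-sided result for Zipf laws (Corollary 3.2) has the optimal order, but passes through counting functions and incomplete gamma functions, and requires a large enough sample. All of these bounds concern iid samples from the test distribution.

**Bigrams.** Dohmatob et al. invoke the two-sided estimates of Berend and Kontorovich (2012b), which rest on the exact mean absolute deviation of a binomial variable. They then use binomial concentration. For $\beta<2$, Theorem 2.1 replaces both tools in the lower bound. Our upper bound follows the pattern of Lemma 9 of Berend and Kontorovich (2012b) and is proved in full below.

## Appendix B. Proofs for the Infinite Memory Model (Sections 2 and 3)

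Let $N_i$ be the number of occurrences of $i$ in the training sample, so that $u_i=\mathbb P(N_i=0)$. The inequalities of Markov and Chebyshev give

$$
u_i\ge1-\mathbb EN_i,\qquad u_i\le\frac{\operatorname{Var}N_i}{(\mathbb EN_i)^2}\quad\text{if }\mathbb EN_i>0. \tag{6}
$$

### B.1 Proof of Theorem 2.1

We have $\mathbb EN_i=Tq_i$ and, by pairwise independence, $\operatorname{Var}N_i\le Tq_i$. Since $1\le Z_k\le Z$, we also have $p_i\le q_i\le i^{-\beta}$ for $i\le k$.

If $i>m$, then $q_i=0$ or $i^\beta>2T$, so $Tq_i\le1/2$. By (6),

$$
u_i\ge\tfrac12\qquad(i>m). \tag{7}
$$

If $i\le m$, then $q_i\ge p_i$. By (6),

$$
p_iu_i\le\frac{p_i}{Tq_i}\le\frac1T\le2m^{-\beta}\qquad(i\le m). \tag{8}
$$

Put $S=\sum_{i>m}p_i$. Summing in (3) gives

$$
\tfrac12S\le E_{test}\le S+2m^{1-\beta}. \tag{9}
$$

It remains to check the familiar estimate $S\asymp m^{1-\beta}$. Let $a=\lfloor m\rfloor+1$, so that $m<a\le2m$. For $r\ge1$, the block $ra\le i<(r+1)a$ has $a$ terms, so its mass under $p$ lies between $a^{1-\beta}p_{r+1}$ and $a^{1-\beta}p_r$. Summing over $r$ gives

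$$
(1-p_1)(2m)^{1-\beta}\le S\le m^{1-\beta}. \tag{10}
$$

Now (9) and (10) give (5). The remaining claim holds because $m^{1-\beta}=\max\big(k^{-(\beta-1)},(2T)^{-c}\big)$. ∎

**Remark B.1.** Steps (9) and (10) apply to any training sample and any real $m\ge1$. If $u_i\ge1/2$ for $i>m$ and $p_iu_i\lesssim m^{-\beta}$ for $i\le m$, they give $E_{test}\asymp m^{1-\beta}$. The next three proofs check these two conditions.

### B.2 Proof of Corollary 2.2

Let $t=\min(T,T_0)$ and $m=(2t)^{1/\beta}$. A token seen by the learner must occur in both samples, and every draw has marginal law $p$. Hence $1-u_i\le tp_i\le1/2$ for $i>m$.

Next, $\mathbb EN_i=Tp_i$, and conditioning on $\widehat p$ gives

$$
\operatorname{Var}N_i=\mathbb E\big[T\widehat p_i(1-\widehat p_i)\big]+T^2\operatorname{Var}\widehat p_i\le Tp_i+\frac{T^2p_i}{T_0}.
$$

By (6), $p_iu_i\le1/T+1/T_0\le4m^{-\beta}$. Therefore $E_{test}\asymp t^{-c}\asymp T^{-c}+T_0^{-c}$. ∎

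### B.3 Proof of Corollary 2.3

Let $w_i\propto i^{-\beta'}$ be the training law and take $m=(2T)^{1/\beta'}$. For $i>m$ we have $Tw_i\le Ti^{-\beta'}\le1/2$, so $u_i\ge1/2$. Since $x^{\beta/\beta'}e^{-x}$ is bounded on $x>0$,

$$
u_i=(1-w_i)^T\le e^{-Tw_i}\lesssim(Tw_i)^{-\beta/\beta'}\asymp(i/m)^\beta .
$$

Thus $p_iu_i\lesssim m^{-\beta}$, and $E_{test}\asymp m^{1-\beta}\asymp T^{-(\beta-1)/\beta'}$. ∎

### B.4 Proof of Theorem 3.1

Put $w=\pi p+(1-\pi)q$. Under either sampling scheme, $\operatorname{Var}N_i\le\mathbb EN_i=Tw_i$. Take

$$
m_0=\min\big(k,(2T)^{1/\beta}\big),\qquad m=\max\big(m_0,(2\pi T)^{1/\beta}\big),
$$

so that $1\le m\le(2T)^{1/\beta}$.

- For $i\le k$, we have $p_i\le w_i\le i^{-\beta}$. If $i>m$, then $i^\beta>2T$, so $u_i\ge1/2$. If $i\le m$, then $p_iu_i\le1/T\le2m^{-\beta}$.
- For $i>k$, we have $w_i=\pi p_i$. If $i>m$, then $i^\beta>2\pi T$, so $u_i\ge1/2$. If $i\le m$, then $m>m_0$, so $m^\beta=2\pi T$ and $p_iu_i\le1/(\pi T)=2m^{-\beta}$.

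Hence $E_{test}\asymp m^{1-\beta}=\min\big(m_0^{1-\beta},(2\pi T)^{-c}\big)$, which is the stated formula. Parts (A) and (B) follow because $(\pi T)^{-c}\ge T^{-c}$ always, while $(\pi T)^{-c}\ge k^{-(\beta-1)}$ exactly when $\pi T\le k^\beta$. ∎

## Appendix C. Proofs for the Bigram Model (Section 4)

### C.1 Proof of Theorem 4.1

First consider one context, with its outputs labelled by rank. Let $\widehat q$ be the empirical distribution of $n\ge1$ iid draws from $q$, and put $D(n)=\mathbb E\|\widehat q-p\|_1$. We show that

$$
D(n)\asymp n^{-\gamma}+k^{-(\beta-1)}. \tag{11}
$$

**Upper Bound.** Both vectors have mass one, so $D(n)=2\sum_j\mathbb E(p_j-\widehat q_j)_+$. Let $m=\min(k,(2n)^{1/\beta})$. A summand with $j>m$ is at most $p_j$. For $j\le m$ we have $p_j\le q_j$, so the summand is at most $\mathbb E|q_j-\widehat q_j|\le\sqrt{q_j/n}$. By (10),

$$
D(n)\le2m^{1-\beta}+2n^{-1/2}\sum_{j\le m}j^{-\beta/2}.
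$$

The last sum is bounded if $\beta>2$. If $\beta<2$, it is $\lesssim m^{1-\beta/2}\lesssim n^{1/\beta-1/2}$. This gives the upper bound in (11).

**Lower Bound.** Each unseen output $j$ contributes $p_j$ to $\|\widehat q-p\|_1$. So Theorem 2.1 gives

$$
D(n)\ge\sum_jp_j\,\mathbb P(\widehat q_j=0)\gtrsim n^{-c}+k^{-(\beta-1)}.
$$

This proves (11) when $\beta<2$, and also when $k=1$.

For $\beta>2$ and $k\ge2$ we still need $D(n)\gtrsim n^{-1/2}$. We use the standard fourth moment argument (see Berger, 1997). The centered binomial variable $Y=n(\widehat q_1-q_1)$ has variance $v=nq_1(1-q_1)\in[np_1p_2,\,n]$, and $\mathbb EY^4\le3v^2+v\le4n^2$. By Hölder's inequality,

$$
\mathbb E|Y|\ge\frac{v^{3/2}}{(\mathbb EY^4)^{1/2}}\gtrsim\sqrt n .
$$

Since $\mathbb E\widehat q_1=q_1$, we have $|q_1-p_1|\le\mathbb E|\widehat q_1-p_1|\le D(n)$. The triangle inequality gives $\mathbb E|Y|\le2nD(n)$, which completes (11).

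**Averaging over Contexts.** Discard contexts with $\mu_i=0$, and let $n_i\sim\mathrm{Bin}(T,\mu_i)$ be the count of context $i$. Given $n_i=n\ge1$, the expected error at $i$ is $D(n)$. Since $n_i\le T$ and $\mathbb P(n_i\ge1)\ge\mu_i$, (11) gives

$$
E_{test}\gtrsim\Big(\sum_i\mu_i^2\Big)\big(T^{-\gamma}+k^{-(\beta-1)}\big).
$$

In the other direction, the expected error at $i$ given $n_i$ is $\lesssim(1+n_i)^{-\gamma}+k^{-(\beta-1)}$. This includes $n_i=0$, where the error is at most $2$. The identity $\binom Tn/(n+1)=\binom{T+1}{n+1}/(T+1)$ gives the classical formula (Chao and Strawderman, 1972)

$$
\mathbb E\frac1{1+n_i}=\frac{1-(1-\mu_i)^{T+1}}{(T+1)\mu_i}\le\frac1{T\mu_i}.
$$

By concavity of $x\mapsto x^\gamma$, we get $\mathbb E(1+n_i)^{-\gamma}\le(T\mu_i)^{-\gamma}$. Therefore

$$
E_{test}\lesssim T^{-\gamma}\sum_i\mu_i^{1-\gamma}+k^{-(\beta-1)}.\qquad∎
$$

### C.2 A Remark on the Conventions

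Dohmatob et al. define their bigram model with permutations, and describe the synthetic data as the head of each conditional law. Section 4.1 follows that description. Their upper bounds are also phrased for general maps $\sigma_i$, and their cutoff is written $1[j\le k]$. The upper bound fails under either of these broader readings, already with a single context.

- *General maps.* For $1<b<\beta$, the map $\sigma(j)=\lceil j^{b/\beta}\rceil$ produces a conditional law of order $j^{-b}$. With $k=\infty$, the argument for (7) gives an error at least of order $T^{-(1-1/b)}$. This decays more slowly than $T^{-\gamma}$ when $b$ is close to $1$.
- *Cutting by label.* Take a permutation with $\sigma(2^r)=2r$ for all $r\ge1$. The labels $j>k$ then carry mass at least $\sum_{r:\,2^r>k}p_{2r}\asymp(\log k)^{1-\beta}$ for $k\ge2$. This decays more slowly than any negative power of $k$.

Neither issue concerns Theorem 2.1.
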